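# Cutting planes that beat enumeration in nonconvex binary optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, cutting plane methods for nonlinear binary optimization visit all $2^n$ points. We show that this can be avoided for every quadratic function $f$ with rational coefficients, convex or not. For each fixed tolerance $0<\eta<1$, there are $O(2^{(1-c\eta^8)n})$ linear cuts in the original variables whose minimum overestimates $f(x)$ by at most $\eta(\max f-f(x))$ at every binary point. Here $c>0$ is a very small absolute constant. These cuts serve all feasible sets at once, and they can be computed within the same bound, up to a polynomial factor. No exponential saving is possible for $\eta=0$, for quartic functions, or with cuts obtained by polynomial or sum-of-squares convexification of degree $o(n)$. With locally valid cuts, the method also maximizes every rational cubic over $\{0,1\}^n$ exactly, and exponentially faster than enumeration, by bounding and pruning alone.

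## 1 Introduction

We study the problem

$$
\max\; f(x)\quad\text{s.t.}\quad x\in K,\quad g_j(x)\le 0\ \ (j=1,\dots,m),\quad x\in\{0,1\}^n, \tag{NP}
$$

where $K$ is a polyhedron and $f,g_j$ are polynomials with rational coefficients. Kelley's method [16] and outer approximation [7] replace the nonlinear functions by a growing family of linear ones. Both assume convexity, which on binary points can be arranged by adding multiples of $x_i^2-x_i$ [4, 12]. Even for convex problems, $2^n$ iterations may be needed [13].

Bui, Lin and Loxton [5] argued that convexity is unnecessary, since the cuts only have to preserve one optimal solution. They also asked how many points each cut removes. Their bounds depend on the ratio between the optimality gap and the norm of the gradient, and give no saving once this ratio is small. Two questions remain. Can the cuts be chosen so that the method always beats enumeration? Does giving up convexity provably help?

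We answer both questions for quadratic functions. Write $f^*$ for the maximum of $f$ over $\{0,1\}^n$. A *cut* is an affine function $h$ with $h\ge f$ on $\{0,1\}^n$. A set $H$ of cuts is an *$\eta$-model* of $f$ if

$$
\min_{h\in H}h(x)\le f(x)+\eta\,(f^*-f(x))\qquad\forall x\in\{0,1\}^n. \tag{1}
$$

A model does not depend on the constraints, and it is exact at every maximizer of $f$. As in [5], we work in the space of $x$ and one objective variable. With additional variables, exact compact linearizations exist [9].

Our main result, Theorem 1, constructs an $\eta$-model with $O(2^{(1-c\eta^8)n})$ cuts for every quadratic $f$ and every fixed $\eta\in(0,1)$. The difficulty is that the error in (1) is relative. A large part of the cube may lie within a tiny distance of $f^*$ in value, and there the cuts must be correspondingly accurate. We show that such a crowd of near-optimal points always yields an inequality whose translates are more accurate cuts throughout the cube.

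Theorem 1 cannot be improved in kind. Some quadratics need $2^{(1-O(\sqrt\eta\log(1/\eta)))n}$ cuts as $\eta\to0$, and some quartics need $\binom n{n/2}$ cuts for every $\eta<1$ (Proposition 4). Theorem 3 gives a quadratic that the unmodified algorithm of [5] maximizes in at most $n+1$ iterations. On this quadratic, exact termination takes $2^{n-o(n)}$ cuts if they come from polynomial or sum-of-squares convexifications of degree $o(n)$, even when the convexification changes at every iteration.

For cubics we do not know whether models of size $2^{(1-\varepsilon)n}$ exist. We show instead that locally valid cuts maximize any cubic over $\{0,1\}^n$ in time $2^{(1-\varepsilon)n}$, up to a polynomial factor (Theorem 2). Running times of this form are already known by algebraic methods, with far better constants. See [23] for quadratics with small coefficients, [3] for large coefficients, and [2, 6] for higher degrees, together with the reductions in [1]. Those methods do not produce a model. To our knowledge, pruning methods had reached such times on dense instances only under extra assumptions, such as a thin near-optimal region [20] or random data [24]. The paper [24] asks whether pruning extends to the worst case, and whether the instances that defeat it have a recognizable structure. Proposition 3 and Theorem 2 give a positive answer up to degree three. All our algorithms use exponential memory, and we make no claim about practical performance.

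Section 2 introduces the cuts. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 applies the method to the quadratic knapsack problem.

## 2 Basic methodology

A *face* of $\{0,1\}^n$ is obtained by fixing some coordinates. The *density* of a subset of a cube or face is the fraction of points that it contains. The notation $O^*$ hides factors polynomial in $n$ and in the encoding length of the coefficients. The tolerance $\eta$ is a fixed rational number, and hidden factors may depend on it. We use Hoeffding's inequality in the form

$$
\Pr\{\mathrm{Binomial}(4k,\tfrac12)<k\}\le\exp(-k/2). \tag{2}
$$

### 2.1 Cutting planes from a model

Suppose (NP) is feasible. Let $H_0,H_1,\dots,H_m$ be $\eta$-models of $f,-g_1,\dots,-g_m$, with $\eta<1$. Each $h\in H_0$ gives an optimality cut $\theta\le h(x)$. Each $h\in H_j$, $j\ge1$, gives a feasibility cut $h(x)\ge0$.

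> **Algorithm 1: Cutting plane method for (NP).**
> 1. Select one optimality cut.
> 2. Maximize $\theta$ over $x\in K\cap\{0,1\}^n$, subject to the selected cuts.
> 3. If the solution violates a cut from one of the models, select that cut and go to Step 2. Otherwise stop.

**Proposition 1.** *Algorithm 1 stops within $\sum_j|H_j|$ iterations. If $\mathrm{OPT}$ is the optimal value of (NP), the final point $x$ satisfies*

$$
\mathrm{OPT}-f(x)\le\eta\,(f^*-f(x)),\qquad g_j(x)\le\frac{\eta}{1-\eta}\Big|\min_{\{0,1\}^n}g_j\Big|\quad(j=1,\dots,m).
$$

*Proof.* No cut is selected twice. Every feasible $y$ satisfies all cuts with $\theta=f(y)$, so the final value of $\theta$ is at least $\mathrm{OPT}$. The final solution satisfies every cut. Applying (1) to $f$ gives the first inequality. Applying it to $-g_j$ gives $0\le-g_j(x)+\eta(g_j(x)-\min g_j)$, which implies the second. ∎

In particular, if $m=0$ and $-f$ is a nonnegative cost, the final relative optimality gap is at most $\eta$, whatever $K$ is.

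### 2.2 Translated cuts

Translating a polynomial does not change its terms of highest degree. One inequality can therefore cancel the top-degree terms of $f$ in many places.

**Definition 1.** Let $f$ have degree at most $r$, where $r\in\{2,3\}$. A *template* consists of

- disjoint sets $I_1,\dots,I_b$ of $4d$ coordinates each, with union $I$;
- a nonempty product $S=S_1\times\dots\times S_b$, where $S_i\subset\{0,1\}^{I_i}$;
- a polynomial $\varphi(x_I)$ of degree at most $r$ that is nonnegative on $S$, such that $f+\varphi$ has no monomial of degree $r$ in the variables $x_I$ alone.

Its *error* is $e=\max_S\varphi$, and its *density* $\rho$ is the density of $S$. It is *global* if $\varphi\ge0$ on all of $\{0,1\}^I$.

A *trivial* global template always exists. Take $S=\{0,1\}^I$, and let $\varphi$ be the sum of the absolute values of the coefficients of $f$ minus the degree-$r$ terms of $f$ in $x_I$.

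The next lemma is a variant of Ruzsa's covering argument [22].

**Lemma 1.** *Let $S\subset\{0,1\}^{4d}$ have density $\rho\ge2\exp(-d/2)$. In time $O^*(2^{12d})$, we can partition $\{0,1\}^{4d}$ into at most $16d\,2^{3d}/\rho$ pieces. Each piece $P$ comes with a $d$-dimensional face $F\supset P$ and a vector $u$ such that $F+u\subset\{0,1\}^{4d}$ and $P+u\subset S$.*

*Proof.* Consider pairs $(y,s)$ of binary vectors that agree in at least $d$ coordinates. To such a pair, associate the *candidate* $(F,u)$, where $u=s-y$ and $F$ is the face through $y$ whose free coordinates are the first $d$ zeros of $u$. Each candidate arises from exactly $2^d$ pairs, namely $(y',y'+u)$ with $y'\in F$. Hence there are at most $2^{7d}$ candidates.

Say that $(F,u)$ covers $y$ if $y\in F$ and $y+u\in S$. By (2), each $y$ agrees in at least $d$ coordinates with at least half of the points of $S$. It is therefore covered by at least $\rho2^{4d-1}$ candidates. Consequently, given any set of points, some candidate covers a fraction at least $\alpha=\rho2^{-3d-1}$ of it.

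Choose candidates greedily, and let each piece consist of the newly covered points. After $\lceil4d/\alpha\rceil\le16d\,2^{3d}/\rho$ steps, at most $2^{4d}\exp(-4d)<1$ points remain. There are at most $2^{4d}$ steps, each taking time $O^*(2^{8d})$. ∎

Let $M$ be the sum of the absolute values of the coefficients of $f$, so that $M\ge\max f-\min f$ on $\{0,1\}^n$. The Hamming distance $\operatorname{dist}(x,F)$ to a face $F$ is an affine function of the binary vector $x$. As in [18], every binary $y$ has a *point cut* $f(y)+M\operatorname{dist}(x,y)$.

**Proposition 2.** *A template with error $e$ and density $\rho\ge2\exp(-d/2)$ yields a partition of $\{0,1\}^n$ into at most $(16d)^b2^{n-bd}/\rho$ cells*

$$
P_1\times\dots\times P_b\times\{w\}.
$$

*Here $P_i$ lies in a $d$-dimensional face of $\{0,1\}^{I_i}$, and $w$ fixes the coordinates outside $I$. Each cell has a polynomial $h$, of degree at most $r-1$ in its $bd$ free coordinates, such that*

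$$
f\le h\le f+e\quad\text{on the cell.} \tag{3}
$$

*If $r=2$ and the template is global, then $h$ extends to a cut.*

*Proof.* Apply Lemma 1 to each $S_i$ and take all products of pieces, with all choices of $w$. Since $\rho$ is the product of the densities of the $S_i$, the count follows.

For a given cell, let $F=F_1\times\dots\times F_b\times\{w\}$ and $u=(u_1,\dots,u_b)$ be given by the lemma. On $F$, define

$$
h(x)=f(x)+\varphi(x_I+u).
$$

The terms of degree $r$ in the free coordinates cancel. On the cell we have $x_I+u\in S$, which gives (3).

If the template is global, then $h\ge f$ on all of $F$. Let $\pi(x)$ reset the fixed coordinates of $x$ to their values on $F$. For $r=2$, the function $h(\pi(x))+M\operatorname{dist}(x,F)$ is then a cut that agrees with $h$ on $F$. ∎

## 3 Convergence results

### 3.1 Refining a template

We now show that a large near-optimal set produces a template with small error. The restriction on the degree enters through the following identity.

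**Lemma 2.** *Let $\psi$ have degree at most three. Let $\xi_1,\dots,\xi_J$ be independent, finitely supported random vectors with mean zero. Then, for every $v$,*

$$
\mathbb E\,\psi\Big(v+\sum_j\xi_j\Big)-\psi(v)=\sum_j\big(\mathbb E\,\psi(v+\xi_j)-\psi(v)\big).
$$

*Proof.* Expand the left side in the coordinates of the $\xi_j$. A monomial of degree at most three that involves two or more of these vectors is linear in one of them, so it has mean zero. The remaining monomials give the right side. ∎

**Proposition 3.** *Fix $r\in\{2,3\}$ and integers $J,b\ge1$, and let $L=Jb$. Let $V=V_1\times\dots\times V_L$ with $V_i\subset\{0,1\}^{4k}$. Let $\psi$ be a polynomial of degree at most $r$ that is nonnegative on $V$. Suppose we are given a set $X\subset V$ on which $\psi\le t$, and that $X$ has density at least $p$ in $\{0,1\}^{4kL}$, where*

$$
p^{2^L}\ge2L\exp(-k/2). \tag{4}
$$

*Then, in time $O^*(4^{4kL})$, we can find sets $I_1,\dots,I_b$ of $k$ coordinates lying in distinct blocks, with union $I$, sets $S_i\subset\{0,1\}^{I_i}$, and a polynomial $\varphi(x_I)$ of degree at most $r$, such that:*

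1. *$\varphi$ and $\psi$ have the same terms of degree $r$ in $x_I$;*
2. *$S=S_1\times\dots\times S_b$ has density at least $p^{2^L}/(2J)$;*
3. *$0\le\varphi\le b2^b\,t/J$ on $S$;*
4. *if $V$ is the whole cube, then $\varphi\ge0$ on $\{0,1\}^I$.*

*The encoding length of $\varphi$ is bounded by a polynomial in $k$ and the encoding length of $\psi$.*

*Proof.* **Step 1: a common midpoint.** Let $x,x'$ be independent uniform binary vectors. Call the pair *good* if $X$ contains all $2^L$ points obtained by choosing $x_i$ or $x_i'$ in each block $i$.

A pair is good with probability at least $p^{2^L}$. This is the standard box argument, which goes back to [8]. Let $p_i$ be the corresponding probability when only the first $i$ blocks may be taken from $x'$. Given all blocks other than $x_{i+1}$ and $x'_{i+1}$, the event defining $p_{i+1}$ is the intersection of two independent events of equal probability. Jensen's inequality gives $p_{i+1}\ge p_i^2$, and $p_0\ge p$.

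By (2) and (4), with probability at least $p^{2^L}/2$ the pair is good and differs in at least $k$ coordinates of every block. Given the midpoint $v=(x+x')/2$, the point $x$ is uniform on the face $F(v)$ whose free coordinates are those with value $\frac12$ in $v$. Hence some $v$ has at least $k$ such coordinates in every block, and makes

$$
E=\{x\in F(v):(x,2v-x)\text{ is good}\}
$$

a set of density at least $p^{2^L}/2$ in $F(v)$.

For $x\in F(v)$, let $\tilde x$ be the random point obtained by replacing each block $x_i$ with $2v_i-x_i$, independently and with probability $\frac12$. Then $\mathbb E\tilde x=v$, and $\tilde x\in X$ whenever $x\in E$.

**Step 2: reducing the error.** Divide the blocks into $J$ groups of $b$ blocks, and use a superscript $j$ for restriction to group $j$. Let $\psi_j$ be $\psi$ with all variables outside group $j$ fixed at $v$. Among the affine functions $\ell\le\psi_j$ on $V^j$, let $\ell_j$ maximize $\ell(v^j)$.

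This linear program is feasible, and it is bounded because $v^j\in\operatorname{conv}V^j$. By duality, there is a random point $y^j\in V^j$ with mean $v^j$ and $\mathbb E\psi_j(y^j)=\ell_j(v^j)$. Choose these points independently. Together they form a point of $V$, so Lemma 2 gives

$$
0\le\psi(v)+\sum_j\big(\ell_j(v^j)-\psi(v)\big).
$$

For $x\in E$, the same lemma gives

$$
t\ge\psi(v)+\sum_j\big(\mathbb E\psi_j(\tilde x^j)-\psi(v)\big).
$$

Subtracting, and using $\mathbb E\ell_j(\tilde x^j)=\ell_j(v^j)$, we obtain

$$
\sum_j\mathbb E(\psi_j-\ell_j)(\tilde x^j)\le t.
$$

Thus there are a group $j$ and a set $E'\subset E$ with $|E'|\ge|E|/J$ on which the $j$th term is at most $t/J$. Put $\chi=\psi_j-\ell_j$, which is nonnegative on $V^j$.

**Step 3: passing to a product.** For each block $i$ of group $j$, let $T_i$ be the projection of $E'$ onto that block, and let $T=\prod_iT_i$. Then $T$ has density at least $p^{2^L}/(2J)$ in $F(v^j)$. Each point of $T_i$ and its reflection lie in $V_i$, so $\tilde y\in V^j$ for all $y\in T$.

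By Lemma 2, the nonnegative function $A(y)=\mathbb E\chi(\tilde y)$ is separable on $T$. Write

$$
A(y)=a_0+\sum_ia_i(y_i),\qquad\min_{T_i}a_i=0,\qquad a_0=\min_TA\ge0.
$$

Every $y_i\in T_i$ extends to a point of $T$ at which $A\le t/J$. Hence $a_0+a_i(y_i)\le t/J$, and so $A\le bt/J$ on all of $T$. Since $A(y)$ is an average of $2^b$ nonnegative values, one of which is $\chi(y)$, we get $0\le\chi\le b2^bt/J$ on $T$.

Finally, in each block of group $j$, fix all but $k$ of the free coordinates at binary values that do not decrease the density of $T_i$. This gives $I_i$ and $S_i$. Let $\varphi$ be the restriction of $\chi$ to the resulting face. Fixing variables and subtracting an affine function do not affect the terms of degree $r\ge2$ in $x_I$. Properties 1–4 follow.

All choices can be made by enumerating the pairs $(x,x')$ and solving $J$ linear programs in $4kb+1$ variables. The ellipsoid method, with separation by enumeration, solves each in time $O^*(2^{4kb})$ and returns a solution of polynomial encoding length [11]. ∎

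### 3.2 Quadratic functions

Set

$$
q=\lceil\log_2(6/\eta)\rceil,\qquad d=\Big\lfloor\frac{n}{4\cdot16^{q+2}}\Big\rfloor,\qquad N=16^{q+2}d,\qquad\gamma=16^{-q-5}.
$$

The first $N\le n/4$ coordinates form the *core*. A *slice* is a face obtained by fixing all other coordinates. Our templates have $b=2$ and use only core coordinates, so every cell lies in one slice.

> **Algorithm 2: Constructing an $\eta$-model of a quadratic.**
> 1. Start with a trivial template.
> 2. Form the cells. Let $\mathrm{UB}$ be the largest value of any $h$ on its own cell. If $e=0$, return the cuts of the cells.
> 3. Slice by slice, list the points with $h(x)\ge\mathrm{UB}-e-e/\eta$, where $h$ belongs to the cell of $x$. As soon as a slice yields at least $2^{N-\gamma d}$ points, go to Step 4. If none does, return the cuts of the cells and the point cuts of the listed points.
> 4. Let $X$ be the set listed in that slice, and let $\psi$ be the maximum of $f$ on the slice minus $f$. Apply Proposition 3, with $V$ the whole cube, $q$ times with $(J,b)=(4,1)$ and then once with $(J,b)=(8,2)$. Each output $(\varphi,S)$ is the next input $(\psi,X)$. Take the last output as the new template and go to Step 2.

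**Theorem 1.** *Let $c=2^{-59}$ and fix $\eta\in(0,1)$. Every quadratic polynomial $f$ with rational coefficients has an $\eta$-model with $O(2^{(1-c\eta^8)n})$ cuts, where the hidden constant depends only on $\eta$. Such a model, and a maximizer of $f$ over $\{0,1\}^n$, can be computed deterministically in time $O^*(2^{(1-c\eta^8)n})$.*

*Proof.* We may assume that $n$ is large in terms of $\eta$, since otherwise all $2^n$ point cuts can be used. We analyze Algorithm 2.

**Correctness.** By (3), $f^*\le\mathrm{UB}\le f^*+e$. If $e=0$, the cuts of the cells are exact, and a point attaining $\mathrm{UB}$ maximizes $f$. Suppose instead that the algorithm returns in Step 3. A point that is not listed satisfies $f(x)\le h(x)<f^*-e/\eta$, and hence

$$
h(x)-f(x)\le e<\eta(f^*-f(x)).
$$

A listed point has its own point cut. Thus (1) holds, and the list contains every maximizer.

**Step 4 halves the error.** Each listed point has $f(x)\ge f^*-2e-e/\eta$, so $\psi\le3e/\eta$ on $X$. An application of Proposition 3 with $(J,b)=(4,1)$ halves this bound and divides the dimension by $16$. After $q$ applications, the bound is at most $e/2$ and the dimension is $256d$. The last application has $16$ blocks of size $16d$ and $b2^b/J=1$. It produces a global template with two sets of $4d$ coordinates and error at most $e/2$.

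It remains to check the densities. Write the lower bound on the density as $2^{-\Delta}$, with $\Delta=\gamma d$ initially. Each of the first $q$ applications replaces $\Delta$ by $16\Delta+3$, and the last replaces it by $2^{16}\Delta+4$. Throughout, therefore,

$$
\Delta\le16^{q+4}(\gamma d+1)\le d/8.
$$

Every application has $k\ge4d$. For large $d$, condition (4) and the hypothesis of Proposition 2 follow.

**Number of rounds.** Each template is computed from a restriction of $f$ by a fixed number of applications of Proposition 3. Its encoding length is thus bounded by a polynomial that does not depend on the round. The error is therefore either zero or at least $2^{-\mathrm{poly}}$. It starts below $2^{\mathrm{poly}}$ and halves in each round, so there are polynomially many rounds.

**Cost of a round.** There are at most $(16d)^22^{n-15d/8}$ cells. On a cell $P_1\times P_2\times\{w\}$, the affine function $h$ is a sum of one function on $P_1$ and one on $P_2$. By sorting, as in [14], we maximize it in time $O^*(2^d)$ and list the points above a threshold in polynomial time per point. At most $2^{n-\gamma d}+2^N$ points are listed. Step 4 takes time $O^*(4^N)=O^*(2^{n/2})$.

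A round therefore costs $O^*(2^{n-\gamma d})$, and the model has $O(2^{n-\gamma d})$ cuts. Finally, $2^q<12/\eta$ and $12^8<2^{29}$, so

$$
\gamma d\ge2^{-30-8q}n-1\ge c\eta^8n-1.\qquad∎
$$

**Corollary 1.** *Fix $\eta\in(0,1)$. Suppose that (NP) is feasible and that $f,g_1,\dots,g_m$ are quadratic. With the models of Theorem 1, Algorithm 1 attains the accuracy in Proposition 1 within $O\big((m+1)2^{(1-c\eta^8)n}\big)$ iterations, for every $K$.*

### 3.3 Cubic functions

For a cubic, Proposition 2 gives a quadratic upper bound on each cell. We can then repeat the construction inside the cell. For a nonempty set $V\subset\{0,1\}^n$, write

$$
f_V^*=\max_Vf,\qquad\Lambda(t)=\{x\in V:f(x)\ge f_V^*-t\}.
$$

**Theorem 2.** *For each $r\in\{1,2,3\}$, there are integers $b_r\ge2$ and $C_r\ge1$, a constant $\varepsilon_r\in(0,1]$, and a deterministic algorithm with the following property. The input is a rational polynomial $f$ of degree at most $r$, a rational $t\ge0$, and a product $V$ of $b_r$ nonempty, explicitly listed subsets of $\{0,1\}^\nu$. The output is a set $W$ with*

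$$
\Lambda(t)\subset W\subset\Lambda(C_rt),
$$

*and the running time is $O^*(2^{(b_r-\varepsilon_r)\nu}+|W|)$.*

*In particular, for an absolute constant $\varepsilon>0$, every rational cubic can be maximized over $\{0,1\}^n$ in time $O^*(2^{(1-\varepsilon)n})$.*

*Proof.* Any such algorithm also maximizes $f$ over $V$ in time $O^*(2^{(b_r-\varepsilon_r)\nu})$. Indeed, clear denominators, replace $f$ by $2^nf+\sum_i2^{i-1}x_i$ to make the maximizer unique, and take $t=0$. This gives the last assertion, after adding dummy variables to make $n$ divisible by $b_3$.

For $r=1$, sorting gives the theorem with $b_1=2$ and $C_1=\varepsilon_1=1$. Let $r\in\{2,3\}$, and let $b,C,\varepsilon'$ be the constants for degree $r-1$. Put

$$
C_r=2(C+2),\quad J=2b2^bC_r,\quad b_r=L=Jb,\quad d=\lfloor\nu/64\rfloor,\quad\gamma=\varepsilon'2^{-L}/16.
$$

We may assume that $\nu$ is large. The core now consists of $16d$ coordinates from each block, so its size is $N=16dL\le n/4$, where $n=L\nu$. We maintain a template of density at least $2^{-\varepsilon'd/8}$ whose sets $I_1,\dots,I_b$ lie in the core and in distinct blocks. Initially it is trivial.

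**One round.** Intersect the cells with $V$ and discard the empty ones. Each remaining cell is a product of $b$ subsets of $\{0,1\}^d$. By induction, we can compute the maximum $h^*$ of $h$ on each cell. The largest of these values, $\mathrm{UB}$, satisfies $f_V^*\le\mathrm{UB}\le f_V^*+e$.

Now go through the slices. On each cell with $h^*\ge\mathrm{UB}-e-t$, run the algorithm for degree $r-1$ on $h$, with threshold $t+e$. Every $x\in\Lambda(t)$ is listed, because

$$
h(x)\ge f_V^*-t\ge\mathrm{UB}-e-t\ge h^*-e-t.
$$

Conversely, every listed point satisfies

$$
f(x)\ge h^*-C(t+e)-e\ge f_V^*-(C+2)(t+e). \tag{5}
$$

There are three cases.

**Case 1.** $e\le t$. Complete the round and return the list. By (5), it lies in $\Lambda(C_rt)$.

**Case 2.** $e>t$, and every slice yields fewer than $2^{N-\gamma d}$ points. Complete the round and return the listed points within $t$ of the best listed value. These form exactly $\Lambda(t)$.

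**Case 3.** $e>t$, and some slice yields a set $X$ of at least $2^{N-\gamma d}$ points. Interrupt the round after the first such slice. The intersection of $V$ with this slice is a product of $L$ subsets of $\{0,1\}^{16d}$. Let $\psi$ be the maximum of $f$ on this product minus $f$. By (5), $\psi\le C_re$ on $X$.

Apply Proposition 3 with $k=4d$ and $p=2^{-\gamma d}$. Condition (4) holds because $p^{2^L}=2^{-\varepsilon'd/16}$. The new template has error at most $b2^bC_re/J=e/2$ and density at least $2^{-\varepsilon'd/16}/(2J)\ge2^{-\varepsilon'd/8}$. Start a new round with it.

As in Theorem 1, Case 3 occurs only polynomially often. Apart from the cost of the listed points, the recursive calls in a round take time

$$
O^*\big(2^{n-bd+\varepsilon'd/8}\cdot2^{(b-\varepsilon')d}\big)=O^*\big(2^{n-7\varepsilon'd/8}\big).
$$

In Cases 2 and 3, at most $2^{n-\gamma d}+2^N$ points are listed, and refinement costs $O^*(4^N)$. The theorem follows with $\varepsilon_r=\gamma/64$. ∎

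## 4 Limits of cutting planes and convexification

In this section, $n$ is even and

$$
\sigma(x)=\sum_{i=1}^nx_i-\frac n2,\qquad Z=\{x\in\{0,1\}^n:\sigma(x)=0\}.
$$

As in [13, 15], we use midpoints to show that one cut cannot serve two distant points. We also use Kleitman's theorem [17]: if $a$ is an integer with $0\le2a<n$, then a subset of $\{0,1\}^n$ of Hamming diameter at most $2a$ has at most $\sum_{i\le a}\binom ni$ points.

### 4.1 Tolerance and degree

**Proposition 4.**

1. *For $0\le\eta<1/4$, every $\eta$-model of $f(x)=(\sum_ix_i)^2$ has at least $\binom n{n/2}\big/\sum_{i\le\sqrt\eta\,n}\binom ni$ cuts.*
2. *For $0\le\eta<1$, every $\eta$-model of $f=-(\sigma^2-1)^2$ has at least $\binom n{n/2}$ cuts.*

*Both bounds hold even if (1) is required only on $Z$.*

*Proof.* Suppose one cut $h$ satisfies the inequality in (1) at two distinct points $x,y\in Z$, at distance $2a$.

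In the first case, the coordinatewise maximum and minimum give

$$
\tfrac12n^2+2a^2\le h(x\vee y)+h(x\wedge y)=h(x)+h(y)\le\tfrac12n^2+\tfrac32\eta n^2.
$$

Hence $a\le\sqrt\eta\,n$, and Kleitman's theorem applies.

In the second case, $h(x)$ and $h(y)$ are at most $\eta-1<0$. Exchange one coordinate in which $x$ and $y$ differ. This gives points $x',y'$ with $x'+y'=x+y$ and $f(x')=f(y')=0$. Thus $h(x)+h(y)=h(x')+h(y')\ge0$, a contradiction. ∎

These are also lower bounds on the number of iterations when $K=\{\sigma=0\}$. They apply to any method that adds one cut per iteration, valid on the whole cube, and certifies the accuracy in Proposition 1. Together with Theorem 1, the first bound shows that the worst-case size of a smallest model of a quadratic is $2^{(1-\eta^{\Theta(1)})n}$, for small fixed $\eta$ and large $n$.

### 4.2 Convexification

An affine function $h$ is a *convexification cut of order $D$* if one of the following holds.

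- **(a)** We have $h\ge\phi$ on $[0,1]^n$, where $\phi$ is a polynomial of degree at most $D$ that is concave on $[0,1]^n$ and equals $f$ on $\{0,1\}^n$.
- **(b)** On $\{0,1\}^n$, the difference $h-f$ is a sum of squares of polynomials of degree at most $D$.

Type (a) includes all tangent planes of such a $\phi$, at binary or fractional points. For quadratic $f$, both convexifications in [5, Section 4.3] give cuts of this type with $D=2$. Type (b) covers the cuts certified by level $D$ of the sum-of-squares hierarchy [19].

We need a theorem of Grigoriev [10]. Let $N\ge2D+1$, and let $s$ be a real number with $D-1<s<N-D+1$. Define a linear functional on the real functions on $\{0,1\}^N$ by

$$
\mathcal L_s\Big(\prod_{i\in A}z_i\Big)=\binom s{|A|}\Big/\binom N{|A|}.
$$

Then $\mathcal L_s(p^2)\ge0$ for every polynomial $p$ of degree at most $D$. A direct calculation also gives $\mathcal L_s((\sum_iz_i-s)\ell)=0$ for every affine $\ell$.

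**Theorem 3.** *Let $\lambda(x)=\sum_{i=1}^ni\,x_i$, and consider maximizing $f=\sigma\lambda-n^2\sigma^2$ over $\{0,1\}^n$.*

1. *The algorithm of [5], using the tangent planes of $f$ itself, terminates at an optimal solution within $n+1$ iterations from any starting point.*
2. *Let $2\le D<n/2$. If $H$ is a set of convexification cuts of order $D$ with $\max_{x\in\{0,1\}^n}\min_{h\in H}h(x)=f^*$, then*
$$
|H|\ge\binom n{n/2}\Big/\sum_{i\le D}\binom ni.
$$

*In particular, for every $\eta<1$, an $\eta$-model made of convexification cuts of order $o(n)$ has $2^{n-o(n)}$ cuts.*

*Proof.* On binary points, $0\le\lambda<n^2$. Hence $f^*=0$, and the set of maximizers is $Z$.

**Part 1.** Let $h_f(\cdot,y)$ be the tangent plane at a binary point $y$. For binary $x$, put $\delta=\sigma(x)-\sigma(y)$, which is an integer. Then

$$
h_f(x,y)-f(x)=n^2\delta^2-\delta\,(\lambda(x)-\lambda(y))\ge0,
$$

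with equality if $\delta=0$. All tangent planes are therefore cuts. The upper and lower bounds of the algorithm meet as soon as an iterate has the same value of $\sigma$ as an earlier one. There are only $n+1$ such values.

**Part 2.** Every point of $Z$ needs a cut that is nonpositive there. By Kleitman's theorem, it suffices to show that $h(v)>0$ whenever $v$ is the midpoint of two points of $Z$ at distance $2a$, with $a\ge D+1$. Restrict all functions to the set $I$ of the $2a$ coordinates in which these points differ. Then $\sigma=\sum_{i\in I}z_i-a$ and $v=(\frac12,\dots,\frac12)$.

*Cuts of type (a).* Suppose that $\phi(v)\le0$. The polytope $P=\{z\in[0,1]^I:\sigma(z)=0\}$ has binary vertices, at which $\phi$ vanishes. Thus $\phi\ge0$ on $P$. Since $v$ lies in the relative interior of $P$, concavity forces $\phi=0$ on $P$. Hence $\phi=\sigma\psi$ for a polynomial $\psi$ of degree at most $D-1$.

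The tangent plane of $\phi$ at $v$ is $\psi(v)\sigma$, so $\sigma(\psi-\psi(v))\le0$ on $[0,1]^I$. Because $\sigma$ changes sign across $P$, it follows that $\psi=\psi(v)$ on $P$.

Now consider $R=\psi-\lambda+n^2\sigma$, which has degree at most $D-1$. On binary points, $\sigma R=\phi-f=0$, so $R$ vanishes wherever $\sigma\ne0$. At the vertices of $P$ it equals $\psi(v)-\lambda$, which is not constant. Choose a vertex $z$ with $R(z)\ne0$. On the $a$-dimensional face of binary points below $z$, the polynomial $R$ is nonzero only at $z$. Its degree is therefore at least $a$, a contradiction. Thus $h(v)\ge\phi(v)>0$.

*Cuts of type (b).* Let $i_0=\max I$, let $\bar\imath\le i_0-1$ be the average of the other indices in $I$, and put $\tau=1/(4n^2)$. Define two functionals, using Grigoriev's functional on the other $2a-1$ variables:

- $\mathcal L^+$ sets $z_{i_0}=1$ and applies $\mathcal L_{a-1+\tau}$;
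- $\mathcal L^-$ sets $z_{i_0}=0$ and applies $\mathcal L_{a-\tau}$.

Both are nonnegative on squares of polynomials of degree at most $D$. Their average $\mathcal L$ satisfies $\mathcal L(z_i)=\frac12$ for all $i\in I$. Moreover, $\mathcal L^\pm(\sigma\ell)=\pm\tau\mathcal L^\pm(\ell)$ for affine $\ell$, and

$$
\mathcal L^+(\lambda)-\mathcal L^-(\lambda)=i_0-(1-2\tau)\bar\imath\ge1.
$$

Consequently,

$$
h(v)=\mathcal L(h)\ge\mathcal L(f)\ge\frac\tau2-n^2\tau^2=\frac1{16n^2}>0.\qquad∎
$$

**Remark 1.** In Theorem 3, the number of cuts times the number of multilinear monomials of degree at most $D$ is at least $\binom n{n/2}$. Raising the order therefore only trades the number of cuts against the size of the relaxation behind each one. The cuts of the cells in Algorithm 2 avoid this trade-off: they are all translates of one inequality, which is established once.

## 5 Example: Quadratic Knapsack Problem

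The quadratic knapsack problem is

$$
\max\;\tfrac12x^TQx+\langle p,x\rangle\quad\text{s.t.}\quad\langle a,x\rangle\le\beta,\quad x\in\{0,1\}^n. \tag{QKP}
$$

The treatment in [5] assumes equal weights $a_i$ and a conditionally negative definite matrix $Q$. Algorithm 2 solves (QKP) exactly without either assumption.

**Corollary 2.** *There is an absolute constant $\varepsilon>0$ with the following property. Suppose $m=0$, $f$ has degree at most three, and $K$ is given by any number of rational linear equations and a fixed number of rational linear inequalities. Then (NP) can be solved exactly and deterministically in time $O^*(2^{(1-\varepsilon)n})$.*

*Proof.* Scale the constraints to have integer data. We replace each inequality by equations, following an idea from [21]. Given $\langle a,x\rangle\le\beta$, choose $B$ with $2^B>\max\{|\beta|,|a_1|,\dots,|a_n|\}$, and define

$$
s_j(x)=\lfloor\beta/2^j\rfloor+\sum_i\lfloor-a_i/2^j\rfloor x_i\qquad(j=0,\dots,B).
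$$

On binary points,

$$
s_0=\beta-\langle a,x\rangle,\qquad s_B\le0,\qquad2s_{j+1}\le s_j\le2s_{j+1}+n+1.
$$

If $s_j\ge0$ for some $j$, then $s_0\ge0$. Conversely, if $s_0\ge0$, the largest $j$ with $s_j\ge0$ has $s_j\le n$. The inequality is thus a disjunction of $(B+1)(n+1)$ linear equations.

Since the number of inequalities is fixed, we obtain polynomially many problems with equations only. In each one, subtract from $f$ the sum of the squared residuals, multiplied by $M+1$. If the equations have a binary solution, every maximizer of the penalized function over $\{0,1\}^n$ satisfies them. Apply Theorem 1 with $\eta=\frac12$ if $f$ is quadratic, or Theorem 2 if it is cubic, and return the best feasible point found. ∎
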